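Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE CONVERGENCE OF BESSMERTNYKH'S ITERATIVE METHODS IN HILBERT SPACE

**Abstract.** We give a short self-contained proof of Bessmertnykh's convergence theorem for equations with a bounded self-adjoint positive-definite operator, with a smaller constant in the error estimate. A separate argument determines the exact worst-case asymptotic rate of both of his methods in terms of the bounds of the spectrum.

**1.** Let $A$ be a bounded self-adjoint operator in a real Hilbert space $H$, with lower and upper spectral bounds $m$ and $M$, where $0<m\le M$. For $b\in H$, let $y^*$ be the solution of

$$Ay=b. \tag{1}$$

G. A. Bessmertnykh (¹) introduced two variants of the method of steepest descent (²) for this equation. His main result is that the first of them converges in norm, with an explicit geometric estimate. We prove that result, with a better constant, in item 2, which does not depend on the rest of the note. Items 3 and 4 give the exact asymptotic rate, and item 5 treats the second method.

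Both methods shorten the step of steepest descent. Such relaxations were studied for matrices in (³, ⁴); see also (⁵), Theorem 3.2. The standard contraction estimate for them refers to the norm that the unshortened step minimizes, here $(Az,z)^{1/2}$. Passing from that norm to the norm of $H$ introduces a factor $\sqrt{M/m}$. The estimate of (¹) has no such factor, and neither has Theorem 1 below.

**2.** The first method starts from any $y_0\in H$ and sets

$$y_{k+1}=y_k-t_kx_k,\qquad t_k=\frac{2}{\gamma_k+2\mu_k}, \tag{2}$$

where

$$x_k=Ay_k-b,\quad \mu_k=\frac{(Ax_k,x_k)}{(x_k,x_k)},\quad \Delta_k=Ax_k-\mu_kx_k,\quad \gamma_k=\frac{(A\Delta_k,\Delta_k)}{(\Delta_k,\Delta_k)}. \tag{3}$$

If $x_k=0$ or $\Delta_k=0$, the process breaks off with the exact solution $y_k$ or $y_k-x_k/\mu_k$, respectively. As in (¹), we assume that this does not happen. Put

$$\rho=\frac{M}{M+2m},\qquad K=\frac{4mM}{(M+m)^2}\le 1.$$

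**Theorem 1.** *If the process (2), (3) does not break off, then $y_k\to y^*$ in the norm of $H$, and*

$$\|y_k-y^*\|\le q^k\|y_0-y^*\|,\qquad q^2=1-(1-\rho^2)K^2. \tag{4}$$

The constant obtained in (¹) is the square root of

$$1-\frac{256\,m^4M^3}{(M+m)^5(M+2m)^2}=1-(1-\rho^2)K^3,$$

so (4) contains the original estimate.

**Proof.** Fix $k$ and omit it from the notation. Let $r=y-y^*$ and $s_j=(A^jr,r)>0$. Then $x=Ar$, $\mu=s_3/s_2$, and the next error is $r-tAr$. Since $\gamma,\mu\in[m,M]$, we have $0<1-t\mu=\gamma/(\gamma+2\mu)\le\rho$. The Cauchy–Schwarz inequality gives $s_2^2\le s_1s_3$, that is, $s_2\le\mu s_1$. Hence

$$\|r\|^2-\|r-tAr\|^2=2ts_1-t^2s_2\ \ge\ \bigl[1-(1-t\mu)^2\bigr]\frac{s_1}{\mu}\ \ge\ (1-\rho^2)\,\frac{s_1s_2}{s_3}. \tag{5}$$

The polynomial $\lambda^j(M-\lambda)(\lambda-m)$ is nonnegative on the spectrum of $A$, so

$$(M+m)s_{j+1}\ \ge\ s_{j+2}+mMs_j\ \ge\ 2\sqrt{mM\,s_js_{j+2}}. \tag{6}$$

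Multiplying the cases $j=0$ and $j=1$ gives $s_1s_2\ge K\sqrt{s_0s_1s_2s_3}$, or $s_1s_2/s_3\ge K^2s_0$. As $s_0=\|r\|^2$, it follows from (5) that $\|r-tAr\|\le q\|r\|$, with $q<1$. This proves the theorem.

The expansion of the square, the inequality $s_2^2\le s_1s_3$ and the bound $\gamma/\mu\le M/m$ are already in (¹). Line (6) is the familiar proof of Kantorovich's inequality (²), in the form associated with Rennie (⁶).

The saving comes from keeping $s_1$ in (5). In (¹) this term is eliminated by adding and subtracting an auxiliary one. The argument there then needs the further inequality $s_2^3\ge K^3s_0s_3^2$, whose derivation from Kantorovich's inequality is left to the reader. With $s_1$ kept, that inequality is unnecessary and nothing has to be quoted.

If only convergence is wanted, (6) can be dropped as well. Indeed,

$$\bigl[1-(1-t\mu)^2\bigr]\frac{s_1}{\mu}=t(2-t\mu)s_1\ge ts_1\ge\frac{2m}{3M}\,s_0,$$

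so (4) also holds with $q^2=1-2m/(3M)$.

**3.** The residuals satisfy $x_{k+1}=x_k-t_kAx_k$. According to (¹), this is, up to normalization, an eigenvalue iteration of M. A. Krasnosel'skii that was analysed by B. P. Pugachev. We do not use their results and have not been able to consult their papers. Our tool is the standard Rayleigh–Ritz reduction to the plane of $x_k$ and $Ax_k$; for its use in describing other step lengths, see (⁷).

**Theorem 2.** *At every step of the process (2), (3),*

$$\|x_{k+1}\|\le\rho\,\|x_k\|.$$

**Proof.** Omit the index $k$. By homogeneity we may take $\|x\|=1$. Put $\beta=\|\Delta\|$. We have $\Delta\perp x$ and $(\gamma+2\mu)x_{k+1}=\gamma x-2\Delta$, whence

$$(\gamma+2\mu)^2\|x_{k+1}\|^2=\gamma^2+4\beta^2.$$

In the orthonormal pair $x,\ \Delta/\beta$, the form $(Az,z)$ has the matrix

$$T=\begin{pmatrix}\mu&\beta\\ \beta&\gamma\end{pmatrix}. \tag{7}$$

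Its eigenvalues satisfy $m\le\lambda_1\le\mu\le\lambda_2\le M$. Write $\mu=\lambda_1+h$ with $h\ge0$. The trace and determinant of $T$ give

$$\gamma=\lambda_2-h,\qquad \beta^2=h(\lambda_2-\lambda_1-h).$$

Let $\sigma=\lambda_2/(\lambda_2+2\lambda_1)$. Then $\sigma\le\rho$ and $\lambda_2-2\lambda_1\le\sigma\lambda_2$, so

$$\gamma^2+4\beta^2=\lambda_2^2+2h(\lambda_2-2\lambda_1)-3h^2\le(\lambda_2+\sigma h)^2=\sigma^2(\gamma+2\mu)^2.$$

Thus $\|x_{k+1}\|\le\sigma\le\rho$, as required.

**4.** The number $\rho$ appears in Theorem 3 of (¹), which is stated there without proof. That statement is part (b) of the next theorem.

**Theorem 3.** *Suppose that the process (2), (3) does not break off.*

*(a) For all $k$, $\ \|y_k-y^*\|\le (M/m)\,\rho^k\|y_0-y^*\|$.*

*(b) For each $\varepsilon>0$ there is a $k_0$ such that $\|y_{k_0+p}-y^*\|\le(\rho+\varepsilon)^p\|y_{k_0}-y^*\|$ for all $p>0$.*

*Moreover, for any $0<m<M$ there are an operator in $\mathbb R^2$ with these spectral bounds and an initial point for which the process does not break off and $\|y_{k+1}-y^*\|/\|y_k-y^*\|\to\rho$. Thus $\rho$ cannot be replaced by a smaller number depending only on $m$ and $M$.*

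**Proof.** Let $r_k=y_k-y^*$. Part (a) follows from Theorem 2 and the bounds $m\|r_k\|\le\|x_k\|\le M\|r_k\|$. By (a), the positive numbers $\|r_k\|/(\rho+\varepsilon)^k$ tend to zero. The index of the largest of them serves as $k_0$ in (b).

For the example, take $A=\operatorname{diag}(m,M)$ and $d=M-m$, and write $x_k=(\xi_k,\eta_k)$. While both coordinates are nonzero, we have $\Delta_k\ne0$, $\ m<\mu_k<M$ and $\gamma_k+\mu_k=M+m$. Therefore

$$\xi_{k+1}=\frac{\mu_k+d}{M+m+\mu_k}\,\xi_k,\qquad \eta_{k+1}=\frac{\mu_k-d}{M+m+\mu_k}\,\eta_k.$$

The number $\mu_k$ is an increasing function of $|\eta_k/\xi_k|$ and tends to $m$ as this ratio tends to zero. Choose the ratio at $k=0$ positive and so small that $d\notin(m,\mu_0]$. Each step multiplies it by at most

$$\max_{m\le\mu\le M}\frac{|\mu-d|}{\mu+d}<1.$$

By induction $\mu_k\in(m,\mu_0]$, so $\mu_k\ne d$ and neither coordinate ever vanishes. Consequently $\eta_k/\xi_k\to0$, $\ \mu_k\to m$ and $\xi_{k+1}/\xi_k\to\rho$. Since $r_k=(\xi_k/m,\ \eta_k/M)$, the last assertion follows.

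The exactness just proved is asymptotic. We do not claim that the constant $q$ in (4) is best possible.

**5.** The second method of (¹) keeps the formulas (3) and takes

$$y_{k+1}=y_k-t_kx_k,\qquad t_k=\frac1{\gamma_k+\mu_k}. \tag{8}$$

**Theorem 4.** *Theorems 1–3 hold for the process (8), (3), with $\rho=M/(M+m)$ in place of $M/(M+2m)$.*

**Proof.** The proof of Theorem 1 uses the choice of step only through the bound $0<1-t\mu\le\rho$. Here $1-t\mu=\gamma/(\gamma+\mu)\le M/(M+m)$, so that proof applies unchanged.

In the notation of item 3, $(\lambda_1+\lambda_2)x_{k+1}=\gamma x-\Delta$. The norm of the right side equals the length of the second column of (7), which is at most $\|T\|=\lambda_2$. Hence $\|x_{k+1}\|\le\lambda_2/(\lambda_1+\lambda_2)\le\rho$. This gives Theorem 2, and parts (a) and (b) of Theorem 3 follow as before.

Finally, take $A=\operatorname{diag}(m,M)$ and $\xi_0\eta_0\ne0$. Then every step equals $1/(M+m)$, and the two coordinates are multiplied by $M/(M+m)$ and $m/(M+m)$, respectively. For $m<M$ the ratio of successive errors tends to $\rho$. The proof is complete.

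The estimate accompanying Theorem 5 of (¹) is again $q^2=1-(1-\rho^2)K^3$, with the present value of $\rho$. So Theorem 4 contains Theorems 5 and 6 of (¹).

## REFERENCES

1. G. A. Bessmertnykh, *Dokl. Akad. Nauk SSSR*, **131**, no. 2, 226 (1960).
2. L. V. Kantorovich, *Uspekhi Mat. Nauk*, **3**, no. 6, 89 (1948).
3. M. Raydan, B. F. Svaiter, *Comput. Optim. Appl.*, **21**, 155 (2002).
4. L. MacDonald, R. Murray, R. Tappenden, *On a family of relaxed gradient descent methods for quadratic minimization*, preprint (2024).
5. J.-P. Chehab, G. Kemlin, M. Raydan, Y. Saad, *Eigenvector-based acceleration strategies for gradient-type methods*, arXiv:2601.11145 (2026).
6. B. C. Rennie, *Amer. Math. Monthly*, **70**, 982 (1963).
7. Y. Zhou, R. Gu, Y.-x. Yuan, *Structured spectral step-sizes and rebound-aware ordering for gradient methods*, arXiv:2606.25311 (2026).
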